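# Recovery of an error-free sample from data with additional measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the responses in an i.i.d. sample of size $n$ are altered arbitrarily, subject only to a bound $\eta$ on the average absolute error. We determine how many error-free observations such data are worth. This is the largest $m$ for which a randomized rule turns them into a sample that is asymptotically indistinguishable, in total variation, from $m$ error-free observations. For $d$ covariates and a $p$-smooth positive density on the unit cube with $p>(d+1)/2$, this number is, up to a logarithmic factor,

$$\min\Big\{n,\ \big(\sqrt n/\eta\big)^{\frac{4p}{4p+d+3}},\ \eta^{-\frac{2p+d+1}{p+d+2}}\Big\}.$$

The critical error size for recovering all but a vanishing fraction of the sample is exactly $n^{-1/2-(d+3)/(4p)}$. Below it, every estimate, test and confidence set for error-free data can be applied after one common preprocessing step. We also find the exponent for $p\le1$ in every dimension.

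*AMS classification:* Primary 62B15; secondary 62G05, 62G35.

*Key words and phrases:* Conditional quantiles, Le Cam deficiency, measurement errors, effective sample size.

## 1. Introduction

Let $Z=(X,Y)$ be an $\mathbb R^d\times\mathbb R$-valued random vector, $d\ge1$, and let $Z_1,\dots,Z_n$ be independent copies of it. Suppose that only $\bar Z_i=(X_i,\bar Y_{i,n})$ is observed, where

$$\frac1n\sum_{i=1}^n|\bar Y_{i,n}-Y_i|\le\eta. \tag{1}$$

The errors may depend on the whole sample and on its distribution. Such data arise when responses are produced by a surrogate model or are residuals of a preliminary fit.

Whether methods for error-free data remain valid in this situation has been studied one problem at a time. Kohler (2006) treated regression. Bott, Devroye and Kohler (2013) treated distributions and densities, and Hansmann and Kohler (2017) treated quantiles. Our starting point is Hansmann and Kohler (2016). They proved consistency and rates for conditional quantile estimates under a local version of (1), and showed that a vanishing global average does not suffice for the kernel estimate. Robust procedures for particular parameters under such perturbations were studied by Zhu, Jiao and Steinhardt (2022) and by Chao and Dobriban (2023).

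We ask the question for all procedures at once: can the errors be removed, and how many observations does this cost? The appropriate measure is the deficiency of Le Cam (1964). For error-free data it has been used to compare density estimation with Gaussian experiments (Nussbaum (1996), Ray and Schmidt-Hieber (2018)) and to compare samples of different sizes (Low and Zhou (2007), Axelrod et al. (2024)).

Two lines of work on corrupted data are close in spirit. The sampling correctors of Canonne, Gouleakis and Rubinfeld (2018) turn i.i.d. draws from a perturbed distribution into draws from some nearby member of a model. Blanc and Valiant (2025) show that subsampling reduces sample-dependent corruption to corruption of the underlying distribution. Neither determines when a sample from the true distribution can be recovered, and we know of no earlier result that does so under (1).

We give upper and lower bounds with matching exponents. There are two obstructions. The first is familiar: the errors can make different distributions produce the same data. The second occurs even when no distributions are confused. A rule that reproduces a density more accurately than it can estimate it must pass on some of the sampling noise of its input, and the errors can prescribe part of that noise. This second obstruction determines the critical error size, which is polynomially smaller than the first one suggests.

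Several ingredients come from elsewhere. Our rule begins with a minimum distance step, as in Donoho and Liu (1988). It ends with resampling given a noisy, nearly sufficient statistic, as in Barber and Janson (2022). The lower bound combines the tracing idea of Dwork et al. (2015) with the coupling inequality of Marton (1986).

We write $\mathrm{TV}$ for the total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $\mathrm{TV}\le H$, and $H^2$ is subadditive over products. The Euclidean norm is $\|\cdot\|$, and $P_f^n$ is the law of $n$ independent observations with density $f$.

Section 2 states the results, Section 3 applies them to conditional quantiles, and Section 4 contains the proofs.

## 2. Main results

Put $D=d+1$. Fix $p>0$ and $L\ge2$, and let $s=\lceil p\rceil-1$. Let $\mathcal F$ be the set of densities $f\ge1/L$ on $[0,1]^D$ whose partial derivatives of orders $0,\dots,s$ are bounded by $L$, and whose derivatives of order $s$ are Hölder continuous with exponent $p-s$ and constant $L$.

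An *error mechanism* is a Markov kernel $A$ from $(Z_i)_{i\le n}$ to $(\bar Z_i)_{i\le n}$ that keeps the covariates and satisfies (1). Let $\mathcal A(\eta)$ be the set of these kernels. A *cleaning rule* is a Markov kernel $\Pi$ from $(\bar Z_i)_{i\le n}$ to a sample $(Z_i^*)_{i\le m}$. Define

$$\delta(n,m,\eta)=\inf_\Pi\ \sup_{f\in\mathcal F}\ \sup_{A\in\mathcal A(\eta)}\mathrm{TV}\big(\Pi AP_f^n,\ P_f^m\big).$$

Some cleaning is needed for every $\eta>0$, since rounding the responses makes the law of the data singular to $P_f^n$.

The results are expressed through

$$a_m=m^{-\kappa},\qquad \kappa=\max\Big\{\frac{p+D+1}{2p+D},\frac{p+1}{2p}\Big\},$$

$$b_{n,m}=m^{-1-\frac1{2p}}\sqrt{1+n\,m^{-\frac D{2p}}},\qquad \eta^*_{n,m}=\min\{a_m,b_{n,m}\}.$$

The first term in $\kappa$ is strictly larger than the second exactly when $p>1$.

### 2.1. Upper and lower bounds

**Theorem 1.** *Let $m=m_n\to\infty$ with $\limsup m/n<1$. Assume that either*

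*(a) $p>D/2$ and*
$$\eta_n=o\Big(\min\Big\{a_m,\ \frac{b_{n,m}}{\sqrt{\min\{n/m,\log n\}}}\Big\}\Big),$$

*or (b) $p\le1$ and $\eta_n=o(\eta^*_{n,m}/\log n)$.*

*Then $\delta(n,m,\eta_n)\to0$. This remains true if the covariates also contain errors and (1) is replaced by $\frac1n\sum_i\|\bar Z_i-Z_i\|\le\eta_n$.*

**Theorem 2.** *Let $p>0$ and $m=m_n\to\infty$ with $m\le n$. Set $\ell_n=1$ if $p>D/2$ and $\ell_n=\log n$ otherwise. If*

$$\frac{\eta_n}{\ell_n^2\,\eta^*_{n,m}}\to\infty,$$

*then $\delta(n,m,\eta_n)\to1$. This holds even if $X$ is known to be uniformly distributed.*

**Remark 1.** Theorem 2 describes a loss of information about $f$ itself. Its proof gives a decision problem with a 0–1 loss depending only on $f$ and the decision. The Bayes risk tends to zero with $m$ error-free observations, and it tends to one with $n$ observations carrying suitable errors.

### 2.2. The value of a sample with errors

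**Corollary 1.** *Let $p>D/2$ and $\eta_n^\circ=n^{-\frac12-\frac{d+3}{4p}}$.*

*(a) If $\eta_n/\eta_n^\circ\to0$, then $\delta(n,m_n,\eta_n)\to0$ for some sequence with $m_n/n\to1$.*

*(b) If $\eta_n/\eta_n^\circ\to\infty$, then $\delta(n,\lceil cn\rceil,\eta_n)\to1$ for every $c\in(0,1]$.*

**Proof.** For $m\asymp n$ we have $b_{n,m}\asymp\eta_n^\circ=o(a_m)$. Theorem 2 gives (b). Theorem 1 applies to $m=\lceil cn\rceil$ for every $c<1$, and a diagonal argument gives (a). □

**Corollary 2.** *Let $p>D/2$ or $p\le1$. For $\gamma>0$ put*

$$e^*(\gamma)=\min\Big\{1,\ \frac\gamma\kappa,\ \max\Big\{\frac{2p(1+2\gamma)}{4p+D+2},\frac{2p\gamma}{2p+1}\Big\}\Big\}.$$

*Then $\delta(n,\lfloor n^e\rfloor,n^{-\gamma})$ tends to $0$ for $0<e<e^*(\gamma)$ and to $1$ for $e^*(\gamma)<e\le1$.*

**Proof.** Compare the powers of $n$ in Theorems 1 and 2. □

For $d=1$ this covers every $p>0$. For example, $d=1$ and $p=2$ give $e^*(\gamma)=6\gamma/5$ for $\gamma\le5/8$, $e^*(\gamma)=(1+2\gamma)/3$ for $5/8\le\gamma\le1$, and $e^*(\gamma)=1$ for $\gamma\ge1$.

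**Remark 2.** For $p>D/2$ the two theorems match without logarithms when $m\asymp n$, and also when $a_m\le b_{n,m}/\sqrt{\log n}$. In between they differ by at most $\sqrt{\log n}$. For $1<p\le D/2$ we prove only the lower bound. We do not determine the threshold for $m$ exactly equal to $n$, and we make no claim about computational cost.

## 3. Application to conditional quantiles

**Corollary 3.** *Let $m$ and $\eta_n$ be as in Theorem 1. There are cleaning rules with the following property. Suppose that $f\in\mathcal F$ and that (1) holds with $\eta=\eta_n$ with probability tending to one. Then, for every sequence of statistics $\hat t_m$,*

$$\sup_E\big|\mathbf P\{\hat t_m(Z_1^*,\dots,Z_m^*)\in E\}-\mathbf P\{\hat t_m(Z_1,\dots,Z_m)\in E\}\big|\to0.$$

**Proof.** Set the errors to zero on the event where (1) fails, and apply Theorem 1. □

In particular, any limit law for a conditional quantile estimate carries over to the cleaned sample. So does the asymptotic coverage of any confidence band or lower tolerance limit. The procedure may use cross-validation or the bootstrap, and no separate analysis of its sensitivity to errors is needed.

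Only the global average error enters here. This is compatible with Theorem 2 of Hansmann and Kohler (2016), where that average may vanish arbitrarily slowly. An estimate designed for one particular functional may tolerate larger errors than Corollary 3, which covers all procedures simultaneously.

## 4. Proofs

Constants $c,C>0$ depend only on $d,p,L$ and, for Theorem 1, on $\limsup m/n$. We take $n$ large and write $\eta=\eta_n$, which we may assume positive.

Throughout, $\omega=\omega_n$ tends to infinity slowly. Precisely, every fixed power of $\omega$ is $o(\log m)$, and the hypothesis of the theorem being proved remains true when $\eta$ is multiplied or divided by any fixed power of $\omega$.

### 4.1. The cleaning rule

Choose $c_0>0$ such that $\lambda=(1+c_0)m/n$ stays bounded away from one. Set

$$\frac1h=\big\lceil(\omega m)^{1/(2p)}\big\rceil,\quad N=nh^D,\quad \nu=\lambda N,\quad \sigma=\frac1m,\quad \varepsilon=C_1\sqrt{\frac{\log n}N},$$

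where $C_1$ is fixed in Lemma 2. Then $mh^{2p}\to0$. If $p>D/2$, then also $N\ge n^c$, $\nu\ge m^c$ and $h^{-D}\le m$.

**A random partition.** Let $U$ be uniform on $[-1/2,1/2]$ and independent of the data. Cut each coordinate axis at $(j+U)h$, $j=1,\dots,1/h-1$. This gives $h^{-D}$ cells $B$ with side lengths in $[h/2,3h/2]$. Let $u_B$ be the coordinatewise increasing affine map of $B$ onto the unit cube.

For samples $\mathbf z,\tilde{\mathbf z}$ of size $n$ in the cube, define the metric

$$\rho(\mathbf z,\tilde{\mathbf z})=\sum_{i=1}^n\Big(\frac{\|z_i-\tilde z_i\|}h+I_{\{z_i,\tilde z_i\text{ lie in different cells}\}}\Big).$$

Two fixed points $z,\tilde z$ lie in different cells with probability at most $\sqrt D\|z-\tilde z\|/h$.

**Test functions.** Let $\Phi'(u)\in\mathbb R^r$ list the monomials of degrees $1,\dots,s$ in $u\in[0,1]^D$, and put $\Phi=(1,\Phi')$. Thus $r=0$ if $p\le1$. A prime on a vector with $r+1$ coordinates denotes its last $r$ coordinates.

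Let $G(w)=\log(1+\lambda(e^w-1))$. The function $G(w)/(\lambda w)$ is analytic and bounded on $|w|\le1/3$, uniformly in $\lambda$. With $c_1=1/(4\sqrt{r+1})$, define

$$\Psi_0=\{1\}\cup\Big\{\frac{G(\zeta\cdot\Phi)}{\lambda\|\zeta\|}:\zeta\in\mathbb C^{r+1},\ 0<\|\zeta\|\le c_1\Big\},$$

$$\Psi_1=\{\cos(t\cdot\Phi):t\in\mathbb R^{r+1},\ \|t\|\le m^2\}.$$

Dot products are bilinear. The functions in $\Psi_0$ are uniformly bounded and uniformly Lipschitz.

Fix a smooth function $K$ with compact support in $(0,1)^D$, integral one, and vanishing moments of orders $1,\dots,s$. For $z$ in the cube and $\beta\le1/2$, put $K_{z,\beta}(w)=\beta^{-D}K(O_z(w-z)/\beta)$. Here $O_z$ changes the sign of those coordinates in which $z$ exceeds $1/2$. This function is supported in the cube, and Taylor's theorem gives

$$\Big|\int K_{z,\beta}\,g-g(z)\Big|\le C\beta^p\qquad(g\in\mathcal F). \tag{2}$$

Call $\mathbf z$ *$g$-typical* if its points are interior to the cells and

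$$\max_B\sup_{\psi\in\Psi_0\cup\Psi_1}\Big|\sum_{i:z_i\in B}\psi(u_B(z_i))-n\int_B(\psi\circ u_B)\,g\Big|<N\varepsilon, \tag{T1}$$

$$\sup_{z,\ h\le\beta\le1/2}\Big|\frac1n\sum_{i=1}^nK_{z,\beta}(z_i)-\int K_{z,\beta}\,g\Big|<\varepsilon. \tag{T2}$$

Call it *typical* if it is $g$-typical for some $g\in\mathcal F$. The typical samples form an open set.

**The rule.** First project the observations onto the cube, which does not increase the errors. Denote the result by $\bar{\mathbf Z}$. Then perform three operations.

1. *Repair.* If $N<\log^2n$, put $\tilde{\mathbf Z}=\bar{\mathbf Z}$. Otherwise let $\tilde{\mathbf Z}$ be a typical sample that minimizes $\rho(\bar{\mathbf Z},\cdot)$ up to $n\eta/h$. To make this choice measurable, take the first such sample in an enumeration of the rational samples.

2. *Thin and summarize.* Draw independent $\xi_i\sim\mathrm{Bernoulli}(\lambda)$ and $W_B\sim\mathcal N(0,I_r)$. Compute $T(\tilde{\mathbf Z})=(T_B(\tilde{\mathbf Z}))_B$, where
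$$T_B(\mathbf z)=\sum_{i:z_i\in B}\xi_i\Phi(u_B(z_i))+(0,\sigma W_B)\in\mathbb Z\times\mathbb R^r.$$

3. *Redraw.* Write $T_B=(M_B,V_B)$. Independently for each cell, draw $M_B$ points in $B$ with joint density proportional to
$$\exp\Big(-\frac1{2\sigma^2}\Big\|V_B-\sum_{j=1}^{M_B}\Phi'(u_B(z_j^*))\Big\|^2\Big).$$
Put all these points in random order and return the first $m$. If there are fewer than $m$, return an arbitrary fixed sample.

### 4.2. Auxiliary results

All bounds in this subsection are uniform in $U$ and $f\in\mathcal F$. Let $\mathbf Z\sim P_f^n$.

**Lemma 1.** *If operation 3 is applied to $T(\mathbf Z)$, the law of its output is within $o(1)$ of $P_f^m$ in total variation.*

**Proof.** Expand $\log f$ to order $s$ on each cell. This gives a density $f^\circ$ with the same cell probabilities as $f$, such that

$$f^\circ\propto\exp(\theta_B\cdot\Phi'\circ u_B)\ \text{ on }B,\qquad\|\theta_B\|\le C,\qquad|\log(f/f^\circ)|\le Ch^p.$$

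The points with $\xi_i=1$ form an i.i.d. sample of $\mathrm{Bin}(n,\lambda)$ size. Replacing their density by $f^\circ$ costs at most $C\sqrt m\,h^p=o(1)$ in total variation.

If $r>0$, replace also $V_B$ by $V_B+\sigma^2\theta_B$. This Gaussian shift costs at most $C\sigma h^{-D/2}=o(1)$.

Now condition on the counts $(M_B)_B$, and let $S$ be the sum of $\Phi'\circ u_B$ over the retained points in $B$. The joint density of these points and $V_B$ is proportional to

$$e^{\theta_B\cdot S}\,e^{-\|V_B-S-\sigma^2\theta_B\|^2/(2\sigma^2)}=e^{-\|V_B-S\|^2/(2\sigma^2)}\,e^{\theta_B\cdot V_B-\sigma^2\|\theta_B\|^2/2}.$$

So operation 3 draws from the exact conditional law of the retained points. It therefore produces an i.i.d. sample from $f^\circ$ of binomial size. This size is at least $m$ with probability tending to one, and $\mathrm{TV}(P_{f^\circ}^m,P_f^m)\to0$. □

In the next three lemmas assume $N\ge\log^2n$, so that $\varepsilon\to0$.

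**Lemma 2.** *For large enough $C_1$, the sample $\mathbf Z$ is $f$-typical with probability tending to one.*

**Proof.** The functions $(\psi\circ u_B)I_B$ in (T1) and $h^DK_{z,\beta}$ in (T2) are bounded by $C$ and have second moments at most $Ch^D$. They form at most $Cn$ families, each with a parameter of bounded dimension. The parameter ranges and Lipschitz constants are at most $n^C$. For $\Psi_0$, use the parameters $\|\zeta\|$ and $\zeta/\|\zeta\|$.

Hence these functions have a $1/n$-net in the supremum norm with at most $n^C$ elements. By Bernstein's inequality, the centered sum of each element exceeds $N\varepsilon/2$ in modulus with probability at most $4n^{-cC_1^2}$. A union bound completes the proof. □

For two samples define

$$\Delta_B=\sup_{\psi\in\Psi_0}\Big|\sum_{i:z_i\in B}\psi(u_B(z_i))-\sum_{i:\tilde z_i\in B}\psi(u_B(\tilde z_i))\Big|.$$

The next lemma shows that thinning hides the difference between two fixed typical samples.

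**Lemma 3.** *If $\mathbf z$ and $\tilde{\mathbf z}$ are typical, then*

$$H^2\big(\mathcal L(T_B(\mathbf z)),\mathcal L(T_B(\tilde{\mathbf z}))\big)\le C\frac{\lambda\Delta_B^2}N+Cm^{-2}I_{\{p>1\}}.$$

**Proof.** By (T1), both samples have between $cN$ and $CN$ points in $B$.

If $p\le1$, the two laws are binomial. The likelihood ratio of $\mathrm{Bin}(l,\lambda)$ to $\mathrm{Bin}(l+1,\lambda)$ at $j$ is $(l+1-j)/((l+1)(1-\lambda))$. Its variance is $\lambda/((l+1)(1-\lambda))$, and this bounds $H^2$. The triangle inequality for $H$ gives the assertion.

Now let $p>D/2$. Put $\mu=\lambda\Delta_B/\sqrt\nu$, so that $\mu^2=\lambda\Delta_B^2/N$. We may assume $\mu\le1$. Write $T,\tilde T$ for the two statistics and $M,\tilde M$ for their moment generating functions. Write $\Phi_i=\Phi(u_B(z_i))$, with sums running over the points in $B$.

For complex $\|\zeta\|\le c_1$ we have $M=e^\Lambda$, where

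$$\Lambda(\zeta)=\sum_iG(\zeta\cdot\Phi_i)+\tfrac12\sigma^2\zeta'\cdot\zeta',$$

and likewise $\tilde M=e^{\tilde\Lambda}$. By the definition of $\Delta_B$,

$$|\Lambda(\zeta)-\tilde\Lambda(\zeta)|\le\mu\sqrt\nu\,\|\zeta\|. \tag{3}$$

*First step: decay of the transforms.* Let $\Gamma=[-\pi,\pi]\times\mathbb R^r$. The continuous function $t\mapsto\int(1-\cos(t\cdot\Phi(u)))\,du$ is positive on $\Gamma\setminus\{0\}$.

It also tends to one as $\|t\|\to\infty$. To see this, note that the vectors $\partial_l\Phi'(u)$, over all $l$ and $u$, span $\mathbb R^r$. So the polynomial map $(u_1,\dots,u_r)\mapsto\sum_j\Phi'(u_j)$ has rank $r$ at some point, and hence almost everywhere. Its image measure has a density, and the Riemann–Lebesgue lemma applies.

By (T1), the sum $Q(t)=\sum_i(1-\cos(t\cdot\Phi_i))$ is therefore at least $cN$ for $t\in\Gamma$ with $1\le\|t\|\le m^2$. Since $Q(2t)\le4Q(t)$, we get

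$$Q(t)\ge cN\min\{1,\|t\|^2\}\qquad(t\in\Gamma,\ \|t\|\le m^2). \tag{4}$$

Let $\vartheta$ be real with $\|\vartheta\|\le c_1/2$. After exponential tilting by $\vartheta$, the $\xi_i$ are independent Bernoulli variables whose parameters satisfy $\lambda_i(1-\lambda_i)\asymp\lambda$. The identity $|1-\lambda_i+\lambda_ie^{\mathrm iw}|^2=1-2\lambda_i(1-\lambda_i)(1-\cos w)$ yields

$$\frac{|M(\vartheta+\mathrm it)|}{M(\vartheta)}\le\exp\big(-c\lambda Q(t)-\sigma^2\|t'\|^2/2\big). \tag{5}$$

Put $t_*=\log m/\sqrt\nu$. By (4), the integral of (5) over $\{t\in\Gamma:\|t\|>t_*\}$ is smaller than every fixed negative power of $m$. The same holds for $\tilde M$.

Moreover, (4) implies $\sum_i(t\cdot\Phi_i)^2\ge cN\|t\|^2$. Hence

$$c\nu I\le\nabla^2\Lambda(\vartheta)\le C\nu I. \tag{6}$$

*Second step: the density of $T$.* With respect to counting measure times Lebesgue measure, $T$ has the density

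$$\varphi(v)=(2\pi)^{-r-1}\int_\Gamma M(\vartheta+\mathrm it)\,e^{-(\vartheta+\mathrm it)\cdot v}\,dt, \tag{7}$$

for any real $\vartheta$. Consider $v=\mathbf ET+\sqrt\nu\,x$ with $\|x\|\le\log m$. Choose $\vartheta$ to minimize $\Lambda(\vartheta)-\vartheta\cdot v$ on $\|\vartheta\|\le c_1/2$. By (6),

$$\|\vartheta\|\le C\|x\|/\sqrt\nu,\qquad\nabla\Lambda(\vartheta)=v,\qquad\Lambda(\vartheta)-\vartheta\cdot v\le-c\|x\|^2.$$

For $\|t\|\le t_*$, Taylor's theorem gives

$$\Lambda(\vartheta+\mathrm it)-\Lambda(\vartheta)-\mathrm it\cdot v=-\tfrac12t^\top\nabla^2\Lambda(\vartheta)t+O(\nu t_*^3),$$

and $\nu t_*^3\to0$. The rest of the integral (7) is negligible by the first step. Therefore

$$\varphi(v)\asymp\nu^{-(r+1)/2}e^{\Lambda(\vartheta)-\vartheta\cdot v}\le\nu^{-(r+1)/2}e^{-c\|x\|^2}. \tag{8}$$

*Third step: comparison.* Use (7) with the same $\vartheta$ for the density $\tilde\varphi$ of $\tilde T$. For $\|t\|\le t_*$, (3) gives

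$$\Big|\frac{\tilde M(\vartheta+\mathrm it)}{M(\vartheta+\mathrm it)}-1\Big|\le\mu\,e^{C\|x\|+2\sqrt\nu\|t\|}.$$

Integrate this against (5). For $\|t\|>t_*$, use the first step together with $\tilde M(\vartheta)\le M(\vartheta)e^{C\|x\|}$. Dividing by the lower bound in (8), we obtain

$$\Big|\frac{\tilde\varphi(v)}{\varphi(v)}-1\Big|\le Ce^{C\|x\|}(\mu+m^{-1}).$$

Since $(\sqrt{\tilde\varphi}-\sqrt\varphi)^2\le\varphi\,(\tilde\varphi/\varphi-1)^2$, the upper bound in (8) shows that the region $\|x\|\le\log m$ contributes at most $C(\mu^2+m^{-2})$ to $H^2$.

Finally, (3) implies $\|\mathbf E\tilde T-\mathbf ET\|\le\sqrt\nu$. By Bernstein's inequality, the remaining region has probability at most $m^{-2}$ under both laws. □

**Lemma 4.** *Let $\mathbf z,\tilde{\mathbf z}$ be typical with $\rho(\mathbf z,\tilde{\mathbf z})\le n\eta'/h$. Then*

$$\frac\lambda N\sum_B\Delta_B^2\le Cm\,\min\Big\{\frac{\eta'^2}{h^{D+2}},\ \ \frac{\varepsilon\eta'}h+h^{2p}+\eta'^{1/\kappa}\big(1+I_{\{p=1\}}\log n\big)\Big\}.$$

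**Proof.** The functions in $\Psi_0$ are bounded and Lipschitz, so

$$\sum_B\Delta_B\le Cn\eta'/h. \tag{9}$$

Squaring gives the first bound.

For the second bound, let $\mathbf z$ be $g$-typical and $\tilde{\mathbf z}$ be $\tilde g$-typical. Put $F_B=\sup_B|g-\tilde g|$ and $t_0=C_2(\varepsilon+h^p)$, with $C_2\geq1$ chosen below. By (T1), $\Delta_B\le CN(\varepsilon+F_B)$.

If $F_B\le t_0$, this gives $\Delta_B^2\le CN\varepsilon\Delta_B+CN^2h^{2p}$. Otherwise it gives $\Delta_B\le CNF_B$. Together with (9),

$$\frac\lambda N\sum_B\Delta_B^2\le Cm\Big(\frac{\varepsilon\eta'}h+h^{2p}+h^D\sum_BF_B^2I_{\{F_B>t_0\}}\Big). \tag{10}$$

To bound the last sum, let $V(t)=h^D\#\{B:F_B>t\}$ for $t_0\le t\le L$. Put $\beta=ct^{1/p}$, with $c$ so small that $\beta\le1/2$ and the bound in (2) is at most $t/8$. Take $C_2$ so large that $\beta\ge h$ and $\varepsilon\le t/8$.

If $F_B>t$, then (2) and (T2) give a point $z\in B$ with

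$$\frac t2\le\frac1n\sum_i|K_{z,\beta}(z_i)-K_{z,\beta}(\tilde z_i)|. \tag{11}$$

The $i$th summand is at most $C\beta^{-D-1}\|z_i-\tilde z_i\|$, and it is nonzero for at most $C(\beta/h)^D$ cells. Summing (11) over the cells yields

$$V(t)\le\min\{1,\ C\eta't^{-1-1/p}\}.$$

Applying (11) to a single cell shows that $V(t)=0$ for $t>C\eta'^{p/(p+D+1)}$.

The last term in the parentheses of (10) equals $t_0^2V(t_0)+\int_{t_0}^L2tV(t)\,dt$. This is at most $C\eta'^{(2p+D)/(p+D+1)}$ if $p>1$, at most $C\eta'\log n$ if $p=1$, and at most $C\eta'^{2p/(p+1)}$ if $p<1$. □

### 4.3. Proof of Theorem 1

We allow errors in all coordinates. By Lemma 1, it suffices to show that the laws of $(U,T(\tilde{\mathbf Z}))$ and $(U,T(\mathbf Z))$ are within $o(1)$ in total variation, uniformly in $f$ and the mechanism.

Suppose first that $N<\log^2n$, which can happen only in case (b). Then $T$ consists of counts. With the same $\xi_i$, the two statistics agree unless a retained point has changed its cell. This has probability at most

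$$Cm\eta/h\le\omega^C\eta\log n/b_{n,m}\to0.$$

Now let $N\ge\log^2n$. Since $U$ is independent of the data, $\mathbf E\rho(\mathbf Z,\bar{\mathbf Z})\le Cn\eta/h$. By Lemma 2 and Markov's inequality, with probability tending to one $\mathbf Z$ is typical and $\rho(\mathbf Z,\bar{\mathbf Z})\le\omega n\eta/h$. On this event,

$$\rho(\mathbf Z,\tilde{\mathbf Z})\le n\eta'/h\qquad\text{with }\eta'=3\omega\eta.$$

Condition on $(U,\mathbf Z,\bar{\mathbf Z})$. The statistics of different cells are then independent. By Lemmas 3 and 4, the squared Hellinger distance between the two conditional laws is at most

$$o(1)+\omega^C\min\Big\{\frac nm\Big(\frac\eta{b_{n,m}}\Big)^2,\ \ \frac{\eta\sqrt{\log n}}{b_{n,m}}+\Big(\frac\eta{a_m}\Big)^{1/\kappa}\big(1+I_{\{p=1\}}\log n\big)\Big\}.$$

In case (a), use the first entry when $n/m\le\log n$ and the second otherwise. In case (b), use the second. In both cases the bound tends to zero. □

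### 4.4. Proof of Theorem 2

Fix any sequence of cleaning rules and write $\ell=\ell_n$. Let $\psi$ be smooth with compact support in $(0,1)^D$, with $\int\psi^2=1$ and $\int\psi(x,y)\,dy=0$ for every $x$.

For an integer $1/h$ to be chosen, divide the unit cube into $k=h^{-D}$ equal cubes $B_j$. Let $\psi_j=\psi\circ u_{B_j}$ on $B_j$ and $\psi_j=0$ elsewhere. With $\tau=ch^p$ and $c$ small, we have $\tau\|\psi\|_\infty\le1/2$ and

$$f_\theta=1+\tau\sum_{j=1}^k\theta_j\psi_j\in\mathcal F\qquad(\theta\in[-1,1]^k).$$

Under $f_\theta$ the covariate is uniform. Moreover, the joint law of the covariate and of the cube containing the observation does not depend on $\theta$.

We construct mechanisms whose expected average error is $o(\eta)$. Such a mechanism can be made to satisfy (1) by leaving the data unchanged whenever (1) would fail. By Markov's inequality, this changes all probabilities by $o(1)$.

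By passing to subsequences, we may treat two cases separately.

#### Case A: $a_m\le\ell^2b_{n,m}$

Here $\eta/a_m\to\infty$. Fix an integer $M$ and consider the parameters $\theta^{(l)}=(l/M)\theta^\circ$, $l=1,\dots,M$, with the following choices.

- If $p>1$, take $1/h=\lfloor(m/\omega)^{1/(2p+D)}\rfloor$ and $\theta^\circ=(1,0,\dots,0)$.
- If $p\le1$, take $1/h=\lfloor(m/\omega)^{1/(2p)}\rfloor$ and $\theta^\circ=(1,\dots,1)$.

Given its covariate and its cube, couple each response maximally with a response that is uniform on the corresponding side of the cube. The expected error is at most $C\tau h^{D+1}$ for the first choice and $C\tau h$ for the second. Both are at most $\omega^Ca_m=o(\eta)$.

The observed sample is now uniform for every $l$, so the output has a law $Q$ that does not depend on $l$. On the other hand,

$$mH^2(f_{\theta^{(l)}},f_{\theta^{(l')}})\ge c\omega/M^2\to\infty\qquad(l\ne l').$$

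Hence there are disjoint events $E_l$ with $P^m_{f_{\theta^{(l)}}}(E_l)\to1$. One of them has $Q(E_l)\le1/M$. As $M$ is arbitrary, $\delta(n,m,\eta)\to1$.

#### Case B: $\ell^2b_{n,m}<a_m$

We always have $a_m\le m^{-(p+1)/(2p)}$, with a polynomial margin if $p>1$. Consequently, in this case,

$$1+nm^{-D/(2p)}\le m/\log^4n. \tag{12}$$

With a large constant $C_3$, put

$$\frac1h=\big\lfloor(m/\omega)^{1/(2p)}\big\rfloor,\quad N=\frac nk,\quad\bar N=\lceil2N+C_3\log n\rceil,\quad v=\tau^2\bar N,\quad q=\frac{\omega\ell\bar N}m.$$

Then $k\le n^C$ and $\bar N\le C\ell(1+N)$. Using (12), we find

$$\tau^2m\asymp\omega,\qquad v\log n\to0,\qquad q\to0,\qquad(q\tau m)^2=\omega\ell\,qvm. \tag{13}$$

We first generate the observed sample together with a random key. We then show that, for each fixed key, this sample is a slightly altered error-free sample. Finally we show that the key can be recognized in the output of the cleaning rule.

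*First step: the observed sample.* Let $\theta$ be uniform on $\{-1,1\}^k$ and, given $\theta$, let $\bar{\mathbf Z}\sim P^n_{f_\theta}$. Let $\mathcal G$ record the covariates and the cubes of all observations. It is independent of $\theta$, and the responses are independent given $(\theta,\mathcal G)$.

List the observations in $B_j$ by increasing index as $\bar Z_{j,1},\dots,\bar Z_{j,N_j}$. Define

$$R_{j,i}=\prod_{l\le i}\frac{1-\tau\theta_j\psi_j(\bar Z_{j,l})}{1+\tau\theta_j\psi_j(\bar Z_{j,l})},\qquad R_j=R_{j,N_j}.$$

Given $(\theta,\mathcal G)$, the sequence $(R_{j,i})_i$ is a likelihood ratio martingale starting at one. For $1\le i\le\bar N$ set

$$e_{j,i}=\begin{cases}\theta_j(R_{j,i-1}-R_{j,i})/2&\text{if }i\le N_j\text{ and }R_{j,i-1}\le2,\\0&\text{otherwise,}\end{cases}\qquad\chi_j=\sum_{i\le\bar N}e_{j,i}.$$

These are martingale differences with $|e_{j,i}|\le C_4\tau$, where $C_4=4\|\psi\|_\infty$. Azuma's inequality gives

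$$\mathbf E\chi_j^4\le Cv^2,\qquad\max_j\chi_j^2=O_{\mathbf P}(v\log n). \tag{14}$$

By its maximal form and (13), with probability tending to one all partial sums $\sum_{l\le i}e_{j,l}$ have modulus at most $1/4$. By Bernstein's inequality, $\max_jN_j\le\bar N$ with probability tending to one. On these events, induction on $i$ shows that $R_{j,i}$ never exceeds $3/2$. Thus, with probability tending to one,

$$\chi_j=\theta_j(1-R_j)/2\quad\text{and}\quad\tfrac12\le R_j\le2\qquad\text{for all }j. \tag{15}$$

*Second step: the key.* Given $(\theta,\bar{\mathbf Z})$, draw independent signs $\xi_{j,i}\in\{-1,1\}$ with means $e_{j,i}/(C_4\tau)$. With independent standard normal variables $\zeta_j$, put

$$w_j=C_4\tau\sum_{i\le\bar N}\xi_{j,i}+\sqrt v\,\zeta_j.$$

Given $(\theta,\bar{\mathbf Z})$, the $w_j$ are independent, with means $\chi_j$ and variances at most $Cv$.

Given only $(\theta,\mathcal G)$, every nonempty product of distinct signs has mean zero. This follows from the martingale property and independence across cubes. So the signs are then independent and fair. Hence $(w_j)_j$ is independent of $(\theta,\mathcal G)$, and its coordinates are independent and centered with $\mathbf Ew_j^2\le Cv$.

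Let $J$ contain each index $j$ with probability $q$, independently of everything else. The key is

$$\Xi=\big(\theta,J,(w_j)_{j\in J}\big).$$

It is independent of $\mathcal G$.

*Third step: the error mechanism.* We use the following inequality of Marton (1986). If $P$ is a product measure on $\mathbb R^l$ and $Q$ is any probability measure there, then they have a coupling in which the expected number of differing coordinates is at most $\sqrt{l\,\mathrm{KL}(Q\|P)/2}$. The coupling consists of successive maximal couplings, so it depends measurably on parameters.

Let $P_j$ be the product law of the responses in $B_j$ given $(\theta,\mathcal G)$, and let $Q_j$ be their law given also $w_j$. The mean of $\mathrm{KL}(Q_j\|P_j)$ over $w_j$ is the mutual information between these responses and $w_j$. Because of the Gaussian term in $w_j$, it is at most $C_4^2\tau^2\bar N/(2v)=C_4^2/2$.

Given $(\Xi,\mathcal G)$, the blocks of responses of $\bar{\mathbf Z}$ are independent. Their laws are $Q_j$ for $j\in J$ and $P_j$ for $j\notin J$. Obtain $\mathbf Z$ from $\bar{\mathbf Z}$ by replacing each block with $j\in J$ by a block with law $P_j$, using Marton's coupling.

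Given $\Xi$, the sample $\mathbf Z$ has law $P^n_{f_\theta}$. The conditional law of $\bar{\mathbf Z}$ given $(\mathbf Z,\Xi)$ therefore defines a mechanism $A_\Xi$ that changes only responses. Each changed response moves by at most $h$. Since $\mathbf E\sqrt{N_j}\le\min\{N,\sqrt N\}$, the expected average error, averaged also over $\Xi$, is at most

$$\frac{Cqkh}n\min\{N,\sqrt N\}\le\frac{Cqh}{\sqrt{1+N}}\le\omega^C\ell^2b_{n,m}=o(\eta).$$

*Fourth step: a test that error-free samples pass.* For a sample $\mathbf Z^*$ of size $m$, put $S_j=\sum_{i\le m}\psi_j(Z_i^*)$. Let $E_\Xi$ be the event that

$$\sum_j\theta_jS_j\ge\frac{\tau m}2, \tag{E1}$$

$$\sum_jS_j^2\le\sqrt\omega\,m\qquad\text{and, if }p>D/2,\qquad\sum_jS_j^4\le\frac{\omega m^2}k, \tag{E2}$$

$$\sum_{j\in J}w_jS_j\le\frac{q\tau m}4. \tag{E3}$$

Suppose that $\mathbf Z^*\sim P^m_{f_\theta}$ given $\Xi$. The sum in (E1) has mean $\tau m$ and variance at most $2m$. Also $\mathbf ES_j^2\le3m/k$. If $p>D/2$, then $m/k\ge1$ and $\mathbf ES_j^4\le C(m/k)^2$.

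In this situation $(J,(w_j)_{j\in J})$ is independent of $(\theta,\mathbf Z^*)$. So the sum in (E3) has second moment at most $Cqvm$. By (13) and the inequalities of Markov and Chebyshev,

$$\mathbf E\,P^m_{f_\theta}(E_\Xi)\to1. \tag{16}$$

*Fifth step: cleaned samples fail the test.* Now let $\mathbf Z^*$ be the output of the cleaning rule applied to $\bar{\mathbf Z}$. Given $\bar{\mathbf Z}$, it is independent of all other variables above.

The likelihood of $\theta$ factorizes over the cubes. Hence, given $(\bar{\mathbf Z},\mathbf Z^*)$, the $\theta_j$ are independent, and $1+R_j$ is the reciprocal of the posterior probability of the realized value of $\theta_j$. The variables $\theta_j(1+R_j)/2$ are therefore conditionally independent and centered.

Changing the sign of $\theta_j$ inverts $R_j$. So the event that all $R_j$ lie in $[1/2,2]$ is determined by $\bar{\mathbf Z}$. On this event and (E2), the sum $\sum_j\theta_j(1+R_j)S_j/2$ has conditional variance at most $C\sqrt\omega\,m=o(\tau^2m^2)$.

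Under (15) we have $\theta_j=\chi_j+\theta_j(1+R_j)/2$. Thus, outside an event of probability $o(1)$, conditions (E1) and (E2) imply

$$\sum_j\chi_jS_j\ge\frac{3\tau m}8. \tag{17}$$

Next condition on $(\theta,\bar{\mathbf Z},\mathbf Z^*)$. The sum in (E3) has conditional mean $q\sum_j\chi_jS_j$ and conditional variance at most

$$q\sum_j(\chi_j^2+Cv)S_j^2.$$

On (E2) this is $O_{\mathbf P}(\ell\sqrt\omega\,qvm)$. For $p>D/2$, use the Cauchy–Schwarz inequality and the first bound in (14). Otherwise use the second bound in (14).

By (13), this variance is $o_{\mathbf P}((q\tau m)^2)$. So (E2), (17) and (E3) hold together with probability $o(1)$, and therefore

$$\mathbf P\{\mathbf Z^*\in E_\Xi\}\to0. \tag{18}$$

By (16) and (18), the mean over $\Xi$ of $\mathrm{TV}(\Pi A_\Xi P^n_{f_\theta},P^m_{f_\theta})$ tends to one. This proves the theorem. □

**Proof of Remark 1.** A decision is a sample of size $m$. In Case A, use the uniform prior on $l$, let $M\to\infty$ slowly, and charge loss one outside $E_l$.

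In Case B, charge loss one outside $E_\Xi$. To make this loss a function of the density, encode $(J,(w_j)_{j\in J})$ by a Borel injection as a number $\iota\in[0,1]$, and replace $f_\theta$ by $f_{(1-\iota e^{-n})\theta}$. This density determines $\Xi$, and all sample laws change by at most $ne^{-n}$ in total variation. The assertion follows from (16) and (18). □
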